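# On the Cost of Random Erasures in Polynomial-time Decoding of Long Binary BCH Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical error-and-erasure decoders for binary BCH codes charge half an error per erasure, and algebraic soft-decision list decoding charges a quarter. We show that the charge can be made arbitrarily small for randomly placed erasures. For every $\theta\in(0,1]$, we give a deterministic decoder of cubic complexity for primitive or shortened narrow-sense codes of length $n$ and designed distance $2t+1$. If $u+\theta e\le t$, it corrects any fixed $u$ errors together with $e$ uniformly placed erasures, except with probability at most $(Kt/n)^{\lfloor e/K\rfloor}$. The constant $K$ is doubly exponential in $1/\theta$, so the result concerns long codes. As an application, codes with $t\to\infty$ and $t/n\to0$ can be decoded efficiently on the Gaussian channel at any constant multiple of the raw bit error rate that bounded distance decoding tolerates.

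## I. Introduction

A binary Bose–Chaudhuri–Hocquenghem (BCH) code spends about $\log_2 n$ parity bits per correctable error, whereas an erasure hides only one bit. Efficient decoders make little use of this difference. Forney's decoder [1] corrects $u$ errors and $e$ erasures if $u+e/2\le t$. The error-and-erasure decoder (EaED) analyzed by Miao et al. [2], [3] fills the erasures at random and applies bounded distance decoding (BDD). It can succeed slightly beyond this radius, but about half of its guesses are wrong. Koetter–Vardy decoding [4] reaches the binary Johnson bound, which is $u+e/4\approx t$ for $t\ll n$ [5, Theorem 3.4]. To our knowledge, no better polynomial-time trade-off has been shown for high-rate codes with many errors, even for random erasures.

In this paper, we keep the structure of the EaED but *compute* the filling pattern. For random erasures, this replaces $1/2$ and $1/4$ by any $\theta>0$, provided that $e$ and $n/t$ are large in terms of $\theta$ (Theorem 3). For $t=\lceil n^\gamma\rceil$ with $0<\gamma<1$, we correct $t/2$ errors and $\Omega(t\log\log n)$ random erasures in polynomial time. If the number of errors is smaller than $t$ by a small power of $n$, we correct $\Omega(t\log n)$ random erasures, which is the optimal order for primitive codes (Theorem 4). On the Gaussian channel, three-level quantization then improves the tolerable raw bit error rate by an unbounded factor (Theorem 5).

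We build on the hidden-derivative interpolation of Brakensiek et al. [6], which list decodes Reed–Solomon codes over prime fields up to capacity (see also [7]). Interpolating in the derivatives of an unknown polynomial under a weight cut-off is their idea. Their root-finding step needs a large characteristic, and lists can be superpolynomial over binary extension fields [8]. The main new step here replaces root finding by a test that reads each erased bit from the space of *all* low-degree interpolants. We select this space at a gap in the degrees, as for a Harder–Narasimhan filtration [9], and analyze it by leaving out erasures, as in sample compression bounds [10]. Separating the even and odd parts of a locator polynomial is standard for binary codes [11].

**Notations**: We write $[m]=\{0,\dots,m-1\}$ and $(x)_+=\max(x,0)$. Let $\mathbb F=\mathbb F_{2^b}$ and $\mathbb K=\mathbb F(z)$. The degree of a rational function is that of its numerator minus that of its denominator. The degree of a vector is the largest degree of an entry. For a matrix $G$ over $\mathbb K$ of full column rank, $\nu_\alpha(G)$ is the smallest order of vanishing at $z=\alpha$ among its maximal minors, with poles counted negatively. The standard Gaussian tail is $Q(\cdot)$.

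## II. Preliminaries

We label the code positions by a set $\mathcal P\subseteq\mathbb F\setminus\{0\}$ of size $n>2t$ and consider
$$\mathcal C=\Big\{\boldsymbol x\in\mathbb F_2^{\mathcal P}:\ \sum_{\alpha\in\mathcal P}x_\alpha\alpha^{-i}=0\ \text{ for }1\le i\le 2t\Big\}.$$
For $n=2^b-1$, this is the primitive narrow-sense BCH code of designed distance $2t+1$. Smaller sets $\mathcal P$ give its shortened versions. The redundancy is at most $bt$, and BDD corrects any $t$ errors.

For $\mathcal A\subseteq\mathcal P$, let $\Lambda_{\mathcal A}=\prod_{\alpha\in\mathcal A}(z+\alpha)$. Since $\Lambda_{\mathcal A}'/\Lambda_{\mathcal A}=\sum_{i\ge1}z^{i-1}\sum_{\alpha\in\mathcal A}\alpha^{-i}$, we have
$$z^{2t}\mid\Lambda'_{\operatorname{supp}(\boldsymbol x)}\qquad\text{for all }\boldsymbol x\in\mathcal C.\tag{1}$$

Suppose that $\boldsymbol x\in\mathcal C$ is sent and $\boldsymbol y\in\{0,1,?\}^{\mathcal P}$ is received. Let $\mathcal U$ be the set of the $u$ errors and $\mathcal E$ the set of the $e$ erasures, and put
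$$\mathcal Y=\{\alpha:y_\alpha=1\},\qquad\mathcal B=\{\alpha\in\mathcal E:x_\alpha=1\}.$$
The decoder knows $\mathcal Y$ and $\mathcal E$, but not $\mathcal B$, $\mathcal U$, or $u$.

Fix $\boldsymbol x$ and $\mathcal U$, and draw $\mathcal E$ uniformly among the $e$-subsets of $\mathcal P\setminus\mathcal U$. We define $P^{\mathrm{err}}(u,e)$ as the probability that the decoder does not output $\boldsymbol x$, maximized over $\boldsymbol x$ and over $\mathcal U$ of size $u$. On a memoryless error-and-erasure channel, the erasures have exactly this distribution given $\boldsymbol x$, $\mathcal U$, and $e$. Hence, $P^{\mathrm{err}}(u,e)$ bounds the sum of the conditional failure and miscorrection probabilities in the sense of [2].

## III. Analysis of a Generalized Key Equation

The usual key equation is a linear relation between the locator polynomial and its first derivative. Here, we allow relations of higher degree and higher order.

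We identify a point $(Y_0,\dots,Y_D)$ with the series $Y=\sum_iY_i\eta^i$ modulo $\eta^{D+1}$. For a homogeneous polynomial (a form) $F$ in these variables, let
$$(M(\tau)F)(Y)=F\big((1+\tau\eta)Y\big).$$
Thus, $M(\tau)$ substitutes $Y_i+\tau Y_{i-1}$ for $Y_i$, where $Y_{-1}=0$.

Let $D,L\ge1$, and let $\mu_i$, $i\in[m]$, be linearly independent forms of degree $L$ over $\mathbb F_2$. For a ring $\mathbb A\supseteq\mathbb F_2$, we write $V_{\mathbb A}\cong\mathbb A^m$ for their $\mathbb A$-span. We call $V$ an *interpolation space* with *gain* $g\le L$ and *cost* $c$ if the following conditions hold.

- **(V1)** $M(\tau)$ maps $V_{\mathbb F_2[\tau]}$ into itself.
- **(V2)** There are integers $o_i\ge 0$ with $g=\frac2m\sum_io_i$ such that every monomial of $\mu_i$ has degree at least $o_i$ in the odd-indexed variables.
- **(V3)** The forms $F\in V_{\mathbb F[[\pi]]}$ with $M(1/\pi)F\in V_{\mathbb F[[\pi]]}$ make up an $\mathbb F$-subspace of codimension at most $cm$.

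By (V1), $M(\tau)$ is an $m\times m$ matrix of polynomials of degree at most $L$ in $\tau$. Its inverse comes from $(1+\tau\eta)^{-1}=\sum_{i\le D}\tau^i\eta^i$ and has polynomial entries of degree at most $DL$. For $\alpha\in\mathcal P$ and $\mathcal A\subseteq\mathcal P$, define
$$\tau_\alpha=\frac{z}{z+\alpha},\qquad M_\alpha=M(\tau_\alpha),\qquad M_{\mathcal A}=\prod_{\alpha\in\mathcal A}M_\alpha,$$
$$v_{\mathcal A}=\prod_{\alpha\in\mathcal A}(1+\tau_\alpha\eta)=\frac{\Lambda_{\mathcal A}(z+z\eta)}{\Lambda_{\mathcal A}(z)}.$$
Then $(M_{\mathcal A}F)(Y)=F(v_{\mathcal A}Y)$. The matrices $M_\alpha^{\pm1}$ commute with each other and do not increase degrees in $z$. The only possible pole of $M_\alpha^{\pm1}$ is at $\alpha$, and its order is at most $DL$.

An *interpolant* of $\boldsymbol y$ is a form $F\in V_{\mathbb F[z]}$ with two properties.

- **(I1)** For each $i$, the coefficient of $\mu_i$ in $M_{\mathcal Y}^{-1}F$ has order at least $2t(L-o_i)$ at $z=0$.
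- **(I2)** For each $\alpha\in\mathcal E$, the vector $M_\alpha F$ has no pole at $\alpha$.

Throughout, $\deg F$ is the degree in $z$. Let $\mathcal F_{\boldsymbol y}(h)\subseteq V_{\mathbb K}$ be the $\mathbb K$-span of all interpolants with $\deg F\le h$. Writing $M_{\mathcal A}F=M_{\mathcal A\setminus\{\alpha\}}M_\alpha F$ for each $\alpha\in\mathcal A$, we see that every interpolant satisfies
$$M_{\mathcal A}F\in V_{\mathbb F[z]}\qquad\text{for all }\mathcal A\subseteq\mathcal E.\tag{2}$$

**Existence:** Condition (I1) imposes at most $\sum_i2t(L-o_i)=m(2L-g)t$ homogeneous linear equations over $\mathbb F$. By (V3), applied with the local parameter $\pi=1/\tau_\alpha$, condition (I2) imposes at most $cme$ equations. There are $m(h+1)$ unknowns, so a nonzero interpolant exists once $h+1>(2L-g)t+ce$.

**Vanishing:** For an interpolant $F$, consider
$$\Theta=\Lambda_{\mathcal U}^L\,F(v_{\mathcal B}v_{\mathcal U})=(M_{\mathcal B}F)\big(\Lambda_{\mathcal U}(z+z\eta)\big).$$
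By (2), $\Theta$ is a polynomial of degree at most $\deg F+uL$.

Next, let $\phi=\Lambda_{\mathcal Y}\Lambda_{\mathcal B}\Lambda_{\mathcal U}=\Lambda_{\operatorname{supp}(\boldsymbol x)}\Lambda_{\mathcal Y\cap\mathcal U}^2$. By (1), $z^{2t}$ divides $\phi'$, so the coefficients $\phi_k$ vanish for odd $k<2t$. The coefficient of $\eta^i$ in $\phi(z+z\eta)$ is $\sum_k\binom ki\phi_kz^k$. For odd $i$, only odd $k$ contribute. Since $\phi(0)\ne0$, all coordinates of
$$v_{\mathcal Y}v_{\mathcal B}v_{\mathcal U}=\phi(z+z\eta)/\phi(z)$$
are regular at $0$, and the odd-indexed ones have order at least $2t$. By (V2) and (I1),
$$F(v_{\mathcal B}v_{\mathcal U})=(M_{\mathcal Y}^{-1}F)(v_{\mathcal Y}v_{\mathcal B}v_{\mathcal U})$$
has order at least $2tL$ at $0$. Thus $z^{2tL}\mid\Theta$, which forces $\Theta=0$ if $\deg F<(2t-u)L$. We have proved the following.

**Theorem 1.** *Let $h_0=\lfloor(2L-g)t+ce\rfloor$. Then $\mathcal F_{\boldsymbol y}(h_0)\ne0$. If $h<(2t-u)L$, every form in $\mathcal F_{\boldsymbol y}(h)$ vanishes at the point $v_{\mathcal B}v_{\mathcal U}$.*

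## IV. Error-and-erasure Decoding

### A. Decoding Algorithm

The equations of Theorem 1 need not determine the locator polynomial, and we do not solve them. The decoder uses an interpolation space and an integer $j\ge0$, which may depend on $t$ and $e$. It is designed for the range
$$Lu+ce+mDLj\le gt.\tag{3}$$
If $j=0$, or if (3) fails even for $u=0$, it fills all erasures with zeros and goes to Step 4.

**Step 1:** Compute $\mathcal F_{\boldsymbol y}(h_i)$ for $h_i=h_0+iDLj$ and $0\le i\le m$.

**Step 2:** Find the least $i\in[m]$ with $\mathcal F_{\boldsymbol y}(h_i)=\mathcal F_{\boldsymbol y}(h_{i+1})$. Let the columns of $G$ be a basis of this space.

**Step 3:** Fill each erasure $\alpha$ with $0$ if $\nu_\alpha(M_\alpha G)<\nu_\alpha(G)$, and with $1$ otherwise.

**Step 4:** Apply BDD to the filled word.

**Remark 1**: The index in Step 2 exists because the $m+1$ nested spaces have dimensions between $1$ and $m$. A change of basis multiplies all maximal minors in Step 3 by the same factor, so the test does not depend on the choice of $G$.

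**Remark 2**: For $V$ spanned by $Y_0$ and $Y_1$, conditions (I1) and (I2) are the classical key equation with erasures. In the range (3), we may take $G=(z\Lambda',\Lambda)^{\mathsf T}$ with $\Lambda=\Lambda_{\mathcal B\cup\mathcal U}$, and Step 3 tests whether $\Lambda(\alpha)=0$.

**Remark 3**: Given $M(\tau)$, the decoder uses $(mDL)^{O(1)}n^3$ operations in $\mathbb F$. Up to factors $(mDL)^{O(1)}$, Step 1 solves linear systems of size $O(n)$, for which $M_{\mathcal Y}^{-1}$ is needed only modulo $z^{2tL}$. Extracting bases over $\mathbb K$ and running Step 3 take $O(n)$ fraction-free eliminations on matrices with $m$ rows and entries of degree $O(n)$, each of cost $O(n^2)$. To obtain $\nu_\alpha$, one always pivots on an entry of least order at $\alpha$.

### B. Decoding Error Probability

**Theorem 2.** *If $j\ge1$, $u+e<n$, and (3) holds, then*
$$P^{\mathrm{err}}(u,e)\le\binom ej\left(\frac{4m^2Lt}{n-u-e}\right)^{j}.$$

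*Proof:* See Appendix A.

The idea is that revealing any $j$ erased bits changes the space of Step 2 only by the corresponding matrices $M_\alpha$. The resulting space is determined by the other erasures. The $j$ revealed positions are therefore fresh random positions for it, and at such positions the test is rarely wrong.

## V. Cost Reduction with Larger Interpolation Spaces

By (3), an erasure costs $c/L$ errors, and the available budget is $gt/L$ errors. We now construct two spaces.

### A. Decoding with Monomials of Bounded Weight

**Lemma 1.** *Let $\theta\in(0,1]$ and $d=\lceil\exp(10/\theta)\rceil$. In time $\exp(O(d\log d))$, one can construct an interpolation space with*
$$g=L,\qquad c=\theta L/2,\qquad D=2d-1,\qquad L\le d^2,\qquad m\le(d^2+1)^{2d}.$$

*Proof:* See Appendix B.

This gives our main result.

**Theorem 3.** *For every $\theta\in(0,1]$, there are a constant $K=\exp(\exp(O(1/\theta)))$ and a deterministic decoder using at most $Kn^3$ field operations such that, for every code $\mathcal C$ of Sec. II,*
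$$u+\theta e\le t\quad\Longrightarrow\quad P^{\mathrm{err}}(u,e)\le\left(\frac{Kt}{n}\right)^{\lfloor e/K\rfloor}.$$

*Proof:* Use the space of Lemma 1 with $K_1=2mD/\theta$ and $j=\lfloor e/K_1\rfloor$. The left side of (3) is at most $L(u+\theta e)$, so (3) holds. Choose $K\ge48K_1m^2L$, large enough to cover Remark 3 and the construction of the space.

The claim is trivial unless $Kt\le n$ and $e\ge K$. In that case, $u+e\le t/\theta\le n/2$, $j\ge1$, and $j\ge e/(2K_1)$. Hence $\binom ej\le(3e/j)^j\le(6K_1)^j$, and Theorem 2 gives
$$P^{\mathrm{err}}(u,e)\le(48K_1m^2Lt/n)^j\le(Kt/n)^{\lfloor e/K\rfloor}.\qquad\blacksquare$$

### B. Decoding with Power Sums

When there are fewer errors, a much smaller space suffices. It uses powers of the syndromes, in the spirit of syndrome extension [12].

**Theorem 4.** *Let $\ell\ge0$ be an integer and $m=2^\ell+1$. There is a deterministic decoder using $m^{O(1)}n^3$ field operations such that, for every code $\mathcal C$ of Sec. II,*
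$$mu+e\le(\ell+1)t\quad\Longrightarrow\quad P^{\mathrm{err}}(u,e)\le\left(\frac{48m^7t}{n}\right)^{\lfloor t/m^3\rfloor}.$$

*Proof:* Let $D=L=2^\ell$, and define $p_i$ by
$$\frac{\eta}{Y}\frac{\mathrm dY}{\mathrm d\eta}=\sum_{i\ge1}p_i\eta^i.$$
For $i\le D$, $p_i$ is a polynomial of degree at most $i$ in $Y_1/Y_0,\dots,Y_i/Y_0$. At $Y=Y_0\prod_k(1+\xi_k\eta)$, it equals $\sum_k\xi_k^i$, so $p_{2i}=p_i^2$. Take $\mu_0=Y_0^D$ and $\mu_i=Y_0^Dp_i$ for $1\le i\le D$. These forms are independent because $\mu_i(1+\tau\eta)=\tau^i$.

Logarithmic derivatives are additive, so $M(\tau)\mu_0=\mu_0$ and $M(\tau)\mu_i=\mu_i+\tau^i\mu_0$ for $i\ge1$. This proves (V1). In (V3), only the coefficient of $\mu_0$ can acquire a pole, and its order is at most $D$. Thus, we may take $c=D/m$.

The derivative $\mathrm dY/\mathrm d\eta$ involves only odd-indexed variables, so every monomial of $p_i$ contains one. Since $p_{2i}=p_i^2$, (V2) holds with $o_0=0$ and with $o_i$ the largest power of two dividing $i$. These numbers sum to $(\ell+2)D/2$, so $g=(\ell+2)D/m\le L$.

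Condition (3) now reads $mu+e+m^2Dj\le(\ell+2)t$, which holds for $j=\lfloor t/m^3\rfloor$. We may assume $j\ge1$ and $48m^7t\le n$. Then $u+e\le mt\le n/2$ and $\binom ej\le(3e/j)^j\le(6m^4)^j$. Theorem 2 gives the claim. $\blacksquare$

### C. Comparison with Earlier Decoders

Consider primitive codes with $t=\lceil n^\gamma\rceil$ for a fixed $0<\gamma<1$. In Theorem 3, the choice $\theta=C/\ln\ln n$ with a large constant $C$ gives $K=n^{o(1)}$. In Theorem 4, we take $\ell=\lfloor\beta\log_2n\rfloor$ for a fixed $0<\beta<\min\{\gamma/3,(1-\gamma)/7\}$. Both decoders then run in polynomial time, and their error probabilities tend to zero for the entries of Table I.

**Table I.** Number of erasures handled in polynomial time, to leading order.

| Decoder | Erasure positions | $u=t/2$ | $u=t/(2n^\beta)$ |
|---|---|---|---|
| Forney [1], EaED [2] | arbitrary | $t$ | $2t$ |
| Koetter–Vardy [4], [5], list output | arbitrary | $2t$ | $4t$ |
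| Theorems 3 and 4 | random | $\Omega(t\log\log n)$ | $\beta t\log_2n$ |

Any set of more than $bt$ positions contains the support of a nonzero codeword. The last entry is therefore within a constant factor of what any decoder can achieve. Unique decoding of this many erasures requires an assumption on their positions, since they could otherwise cover a codeword of minimum weight.

## VI. Application in Soft-decision Decoding

On the binary-input Gaussian channel, the receiver observes $(-1)^{x_\alpha}$ plus noise of variance $\sigma^2$. The raw bit error rate is $\delta=Q(1/\sigma)$. Following [2], we erase the observations of magnitude at most $\mathsf T$ and take hard decisions on the others. The resulting error and erasure probabilities are
$$\delta_c=Q\Big(\frac{1+\mathsf T}{\sigma}\Big),\qquad\epsilon_c=Q\Big(\frac{1-\mathsf T}{\sigma}\Big)-\delta_c.$$

**Theorem 5.** *For every $\kappa\ge1$, there is a constant $K'$ with the following property. If $t\le n/K'$ and $\delta\le\kappa t/n$, then the decoder of Theorem 3 with $\theta=1/(64\kappa^3)$ and threshold $\mathsf T=\sigma^2\ln(4\kappa)$ has frame error rate at most $4\cdot2^{-t/K'}$.*

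*Proof:* Let $K'=\max\{2K,7\kappa,12\}$. Then $\delta\le1/7<Q(1)$, so $\sigma\le1$. Put $s=1/\sigma$ and $a=\mathsf T/\sigma$, so that $as=\ln(4\kappa)$. The Gaussian hazard rate $-Q'/Q$ is increasing, and its value at $s$ lies between $s$ and $s+1/s\le2s$. Therefore,
$$\delta_c=Q(s+a)\le\delta\exp(-as)=\frac{\delta}{4\kappa},\qquad\epsilon_c\le Q(s-a)\le\delta\exp(2as)=16\kappa^2\delta.$$
The expected numbers of errors and erasures are thus at most $t/4$ and $16\kappa^3t$. By the Chernoff bound, $u\le t/2$ and $e\le32\kappa^3t$ except with probability at most $2\exp(-t/12)$. These inequalities imply $u+\theta e\le t$.

If also $e\le t/2$, BDD succeeds for every filling pattern. Otherwise, Theorem 3 bounds the conditional error probability by $2^{-\lfloor t/(2K)\rfloor}\le2\cdot2^{-t/K'}$. Adding the two bounds completes the proof. $\blacksquare$

For comparison, let $\sigma\to0$ with $\mathsf T=\lambda\sigma^2$. Then $\delta_c\sim\delta\exp(-\lambda)$ and $\epsilon_c\sim2\delta\sinh\lambda$. After optimizing $\lambda$, a radius $u+\theta e\le t$ with $\theta\le1/2$ supports $\kappa$ up to $1/(2\sqrt{\theta(1-\theta)})$. This limit is $1$ for Forney's radius, as for BDD alone, and $2/\sqrt3$ for the Johnson radius. In Theorem 5, $\kappa$ is arbitrary.

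For primitive codes with $t=\lceil n^\gamma\rceil$ and $\delta=\kappa t/n$, the entropy of the hard-decision error pattern is asymptotically $\kappa(1-\gamma)bt$. For $\kappa>1/(1-\gamma)$, these codes are thus decoded in polynomial time at rates above the capacity of the hard-decision channel.

## VII. Conclusion

For long binary BCH codes with $t\ll n$, a computed filling pattern followed by one BDD step makes random erasures arbitrarily cheap relative to errors. The constants are far too large for the short codes of [2]. It remains open whether polynomial-time decoding can reach a cost of order $1/\log n$ per erasure when $u$ is proportional to $t$.

## Appendix A: Error Probability Calculation

Fix $\boldsymbol x$ and $\mathcal U$. For $\mathcal S\subseteq\mathcal E$, let $\boldsymbol y^{\mathcal S}$ be obtained from $\boldsymbol y$ by revealing the transmitted bits on $\mathcal S$, and put $\mathcal T=\mathcal S\cap\mathcal B$. This word has error set $\mathcal U$ and erasure set $\mathcal E\setminus\mathcal S$. Its ones lie on the disjoint union $\mathcal Y\cup\mathcal T$.

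**Lemma 2.** *For every $h$,*
$$M_{\mathcal T}\mathcal F_{\boldsymbol y}(h)\ \subseteq\ \mathcal F_{\boldsymbol y^{\mathcal S}}(h)\ \subseteq\ M_{\mathcal T}\mathcal F_{\boldsymbol y}(h+DL|\mathcal S|).$$

*Proof:* Let $F$ be an interpolant of $\boldsymbol y$. By (2), $M_{\mathcal T}F$ is polynomial and satisfies (I2) on $\mathcal E\setminus\mathcal S$. It satisfies (I1) for $\boldsymbol y^{\mathcal S}$ because $M_{\mathcal Y\cup\mathcal T}^{-1}M_{\mathcal T}F=M_{\mathcal Y}^{-1}F$. Its degree is at most $\deg F$. This proves the first inclusion.

Conversely, let $\tilde F$ be an interpolant of $\boldsymbol y^{\mathcal S}$, and set $F=\Lambda_{\mathcal S}^{DL}M_{\mathcal T}^{-1}\tilde F$. The scalar factor clears all poles, and $\deg F\le\deg\tilde F+DL|\mathcal S|$. Condition (I1) for $\boldsymbol y$ follows from
$$M_{\mathcal Y}^{-1}F=\Lambda_{\mathcal S}^{DL}M_{\mathcal Y\cup\mathcal T}^{-1}\tilde F.$$
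For $\alpha\in\mathcal E\setminus\mathcal S$, (I2) holds because neither $M_{\mathcal T}^{-1}$ nor $M_\alpha\tilde F$ has a pole at $\alpha$. For $\alpha\in\mathcal S$, it holds because $M_\alpha M_{\mathcal T}^{-1}$ has a pole of order at most $DL$ there. Hence $F$ is an interpolant of $\boldsymbol y$, and $\tilde F$ is a $\mathbb K$-multiple of $M_{\mathcal T}F$. $\blacksquare$

**Lemma 3.** *Let $\mathcal F\subseteq V_{\mathbb K}$ be nonzero and spanned by polynomial vectors of degree at most $h$. Suppose that all its forms vanish at a point $v$ with constant term $1$. If $G$ is a basis matrix of $\mathcal F$, then all but at most $2mh$ positions $\alpha\in\mathcal P$ satisfy*
$$\nu_\alpha(M_\alpha G)<\nu_\alpha(G)\qquad\text{and}\qquad\nu_\alpha(M_\alpha^{-1}G)\le\nu_\alpha(G).\tag{4}$$

*Proof:* Condition (4) is independent of the basis, so let $G$ be polynomial of degree at most $h$. Let $w$ be its vector of maximal minors. For an indeterminate $\tau$, write the vector of maximal minors of $M(\tau)^{\pm1}G$ as
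$$\sum_{k=0}^{k_\pm}\tau^kw_k^\pm,\qquad w_0^\pm=w,\qquad w_{k_\pm}^\pm\ne0.$$
By the Cauchy–Binet formula, each $w_k^\pm$ is a constant matrix times $w$. In particular, it is polynomial of degree at most $mh$.

We claim that $k_+\ge1$. Otherwise, $M(\tau)G$ and $G$ have the same maximal minors, and hence the same column span, for every $\tau$ in the algebraic closure $\overline{\mathbb K}$. Every form in this span vanishes at $v$. It follows that each $F\in\mathcal F$ satisfies
$$F\Big(v\prod_{k=1}^D(1+\xi_k\eta)\Big)=0\qquad\text{for all }\xi_1,\dots,\xi_D\in\overline{\mathbb K}.$$
The products run through all polynomials in $\eta$ of degree at most $D$ with constant term $1$, and $v$ is invertible modulo $\eta^{D+1}$. Thus $F$ vanishes wherever $Y_0=1$. Since $F$ is homogeneous, it is zero. This contradicts $\mathcal F\ne0$.

Exclude the at most $2mh$ positions at which the vector $w_{k_+}^+$ or the vector $w_{k_-}^-$ vanishes. At any other position, $w(\alpha)\ne0$, so $\nu_\alpha(G)=0$. Since $\tau_\alpha$ has a simple pole at $\alpha$, we get $\nu_\alpha(M_\alpha^{\pm1}G)=-k_\pm$, which proves (4). $\blacksquare$

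*Proof of Theorem 2:* In what follows, the numbers $h_i$ are always computed from the original value of $e$. By (3), $h_m\le(2t-u)L$, so $h_i<(2t-u)L$ for all $i\in[m]$.

Let $\mathcal S\subseteq\mathcal E$ have size $j$. By Theorem 1, Lemma 3 applies to every nonzero space $\mathcal F_{\boldsymbol y^{\mathcal S}}(h_i)$ with $i\in[m]$. Let $\mathcal X(\boldsymbol y^{\mathcal S})$ be the set of positions that violate (4) for at least one of these spaces. Then
$$|\mathcal X(\boldsymbol y^{\mathcal S})|\le m\cdot2m\cdot2tL=4m^2Lt.\tag{5}$$

Now take $i$ and $G$ from Step 2. Since $\mathcal F_{\boldsymbol y}(h_i)=\mathcal F_{\boldsymbol y}(h_i+DLj)$, Lemma 2 shows that $\tilde G=M_{\mathcal T}G$ is a basis matrix of $\mathcal F_{\boldsymbol y^{\mathcal S}}(h_i)$.

We show that every $\alpha\in\mathcal S\setminus\mathcal X(\boldsymbol y^{\mathcal S})$ is filled correctly. For $\alpha'\ne\alpha$, the matrix $M_{\alpha'}$ and its inverse are regular at $\alpha$. By the Cauchy–Binet formula, multiplying by $M_{\alpha'}$ therefore leaves $\nu_\alpha$ unchanged. As these matrices commute with $M_\alpha$, we can apply (4) to $\tilde G$ as follows.

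**Case 1:** If $x_\alpha=0$, then $\alpha\notin\mathcal T$ and
$$\nu_\alpha(M_\alpha G)=\nu_\alpha(M_\alpha\tilde G)<\nu_\alpha(\tilde G)=\nu_\alpha(G).$$
Step 3 fills in $0$.

**Case 2:** If $x_\alpha=1$, then $\alpha\in\mathcal T$ and
$$\nu_\alpha(M_\alpha G)=\nu_\alpha(\tilde G)\ge\nu_\alpha(M_\alpha^{-1}\tilde G)=\nu_\alpha(G).$$
Step 3 fills in $1$.

By (3) and $g\le L$, we have $u+j\le t$. If the decoder does not output $\boldsymbol x$, some set $\mathcal S\subseteq\mathcal E$ of $j$ erasures must therefore be filled entirely wrongly. By the two cases above, this set satisfies $\mathcal S\subseteq\mathcal X(\boldsymbol y^{\mathcal S})$.

The expected number of $j$-subsets with this property is $\binom ej$ times the probability that a uniformly chosen $j$-subset $\mathcal S$ of $\mathcal E$ has it. Condition on $\mathcal E\setminus\mathcal S$. This determines $\boldsymbol y^{\mathcal S}$ and hence $\mathcal X(\boldsymbol y^{\mathcal S})$, while $\mathcal S$ is uniform among the $j$-subsets of the remaining $n-u-e+j$ positions outside $\mathcal U$. Drawing its elements one at a time and using (5), we bound the probability by $\big(4m^2Lt/(n-u-e)\big)^j$. Markov's inequality completes the proof. $\blacksquare$

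## Appendix B: The Monomial Space

In this appendix, we prove Lemma 1. For $i\in[d]$, write $A_i=Y_{2i}$ and $B_i=Y_{2i+1}$, and give both variables weight $i$. Let $\mathcal M(L,W)$ be the set of monomials of degree $L$ and total weight at most $W$, and let $V$ be its span. For $\mu\in\mathcal M(L,W)$, let $a(\mu)$ and $o(\mu)$ be its degrees in the $A_i$ and in the $B_i$, respectively. Its *slack* $s(\mu)$ is $W$ minus its weight.

**Gain:** The substitution $M(\tau)$ preserves the degree and does not increase the weight, so (V1) holds. Exchanging $A_i$ and $B_i$ for all $i$ permutes $\mathcal M(L,W)$. The average of $o(\mu)$ is therefore $L/2$, and (V2) holds with $g=L$.

**Cost:** The map $\Phi=\pi^LM(1/\pi)$ is the substitution
$$A_i\mapsto\pi A_i+B_{i-1},\qquad B_i\mapsto\pi B_i+A_i,$$
where $B_{-1}=0$. Put $\hat A_i=A_i+\pi B_i$. In characteristic two, $\Phi$ acts by
$$\hat A_i\mapsto\pi^2B_i+B_{i-1},\qquad B_i\mapsto\hat A_i.$$
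Let $\hat\mu$ be obtained from $\mu$ by replacing each $A_i$ with $\hat A_i$. This replacement is an involution that preserves degree and weight, so the $\hat\mu$ form a basis of $V_{\mathbb F[[\pi]]}$.

Suppose that $\hat\mu$ occurs in the expansion of $\Phi\hat\lambda$ for some $\lambda\in\mathcal M(L,W)$. Then $\Phi\hat\lambda$ has exactly $o(\mu)$ factors of the type $\pi^2B_i+B_{i-1}$. Each factor that contributes its second term lowers the weight by one, so at most $s(\mu)$ factors do so. Consequently, for every $F\in V_{\mathbb F[[\pi]]}$, the coefficient of $\hat\mu$ in $\Phi F$ has order at least $2o(\mu)-2s(\mu)$ in $\pi$.

Condition (V3) asks for order at least $L=a(\mu)+o(\mu)$. It therefore amounts to at most
$$\sum_{\mu\in\mathcal M(L,W)}\chi(\mu),\qquad\chi(\mu):=\big(a(\mu)-o(\mu)\big)_++2s(\mu),$$
linear equations. It remains to choose $L$ and $W$ such that the average of $\chi$ is at most $\theta L/2$.

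**Choice of $L$ and $W$:** We use Fristedt's conditioning device [13]. Draw the exponents of all $A_i$ and $B_i$, and an integer $s$, independently from $\{0,1,2,\dots\}$. Each exponent with index $i$ equals $k$ with probability proportional to $\exp(-(i+1)k/d)$, and $s=k$ with probability proportional to $\exp(-k/d)$.

Let $\mu$ be the resulting monomial, $L$ its degree, and $W$ its weight plus $s$. The probability of an outcome is proportional to $\exp(-(L+W)/d)$. Given $(L,W)$, the monomial $\mu$ is thus uniform on $\mathcal M(L,W)$, and $s=s(\mu)$.

A geometric variable with ratio $\exp(-\rho)$, where $0<\rho\le1$, has mean $1/(\exp(\rho)-1)\in[1/(2\rho),1/\rho]$ and variance $1/(4\sinh^2(\rho/2))\le\rho^{-2}$. Summing over the exponents gives
$$d\ln d\le\mathrm E[L]\le2d(1+\ln d),\qquad\operatorname{Var}(L)=\operatorname{Var}(a-o)\le4d^2,\qquad\mathrm E[s]\le d.$$
Since $a-o$ is symmetric about zero, $\mathrm E[(a-o)_+]=\frac12\mathrm E|a-o|\le d$. Hence $\mathrm E[\chi]\le3d$. Moreover, $d\ge\exp(10)$ gives
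$$\mathrm E[L^2/d^2]\le4+4(1+\ln d)^2\le d,$$
and the choice of $d$ gives $\mathrm E[\theta L/2]\ge5d$. Therefore,
$$\mathrm E\big[\theta L/2-\chi-L^2/d^2\big]\ge d>0.$$
For some pair $(L,W)$, the conditional expectation is also positive, that is,
$$\frac1{|\mathcal M(L,W)|}\sum_{\mu\in\mathcal M(L,W)}\chi(\mu)+\frac{L^2}{d^2}<\frac{\theta L}{2}.\tag{6}$$
This proves (V3) with $c=\theta L/2$. It also gives $1\le L\le d^2$, and hence $m\le(d^2+1)^{2d}$. Finally, $s(\mu)\ge W-(d-1)L$ for every $\mu$, so (6) implies $W\le dL$. An exhaustive search finds a suitable pair, and the matrix $M(\tau)$, in time $\exp(O(d\log d))$. $\blacksquare$

## References

[1] G. D. Forney, Jr., "On decoding BCH codes," *IEEE Trans. Inf. Theory*, vol. 11, no. 4, 1965.

[2] S. Miao, J. Mandelbaum, H. Jäkel, and L. Schmalen, "On the error rate of binary BCH codes under error-and-erasure decoding," arXiv:2509.24794, 2025.

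[3] S. Miao and L. Schmalen, "Low-complexity soft-aided error-and-erasure decoding for generalized product codes," arXiv:2607.13719, 2026.

[4] R. Koetter and A. Vardy, "Algebraic soft-decision decoding of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, vol. 49, no. 11, 2003.

[5] E. Mook and C. Peikert, "Lattice (list) decoding near Minkowski's inequality," arXiv:2010.04809, 2021.

[6] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005, 2026.

[7] F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," arXiv:2609.05870, 2026.

[8] M. Zhu, "Superpolynomial lists for Reed–Solomon codes over binary extension fields," arXiv:2610.15815, 2026.

[9] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.

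[10] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," Tech. Rep., Univ. of California, Santa Cruz, 1986.

[11] Y. Wu, "New list decoding algorithms for Reed–Solomon and BCH codes," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[12] G. Schmidt, V. R. Sidorenko, and M. Bossert, "Syndrome decoding of Reed–Solomon codes beyond half the minimum distance based on shift-register synthesis," *IEEE Trans. Inf. Theory*, vol. 56, no. 10, 2010.

[13] B. Fristedt, "The structure of random partitions of large integers," *Trans. Amer. Math. Soc.*, vol. 337, no. 2, 1993.
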